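# The copy complexity of quantum data extension: no information without disturbance below the cost of tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single classical sample can be extended by an inferred latent variable. For quantum data no linear map does this non-trivially. Lorenz, Brunner and Benedetti therefore base their framework for quantum representation learning on non-linear data extension maps, to be accessed through several copies of the data. We determine how many copies are needed.

Our main result is an information–disturbance theorem for $n$ copies. Let a channel take $n$ copies of an unknown state and return one copy, up to error $\varepsilon$, together with an arbitrary latent system. On maximally mixed states of random half-dimensional subspaces of $\mathbb C^d$, the largest correlation with the returned copy that can be read from the latent system is $\Theta(\min\{1,\sqrt\varepsilon+\sqrt n/d\})$ for all $n\ge2$. We also give upper bounds for arbitrary spectra.

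Consequently, under any basis-independent state-over-time map that is affine in the channel, preparing one extended data point with correlations of constant strength takes $\Omega(d^2)$ copies, as many as tomography. The Leifer–Spekkens construction attains this bound. Estimating a single training gradient takes $\Omega(d^2/\log^4d)$ copies, already with one latent bit. With no assumption on the extension map, estimating such a correlation still takes a number of copies exponential in the min-entropy of the model's visible marginal.

## 1 Introduction

Latent-variable models are commonly trained by completing the data. One draws an observation $x$, infers a latent value $y$, and fits the model to the pairs $(x,y)$. Expectation-maximisation and variational autoencoders both work in this way. The completion step costs one sample, because reading $x$ does not change it.

Lorenz, Brunner and Benedetti [LBB26] recently set up the corresponding framework for data that arrive as quantum states. Completion becomes a *data extension map*, which sends each state $\sigma$ on a visible system $X$ to a joint state on $X\otimes Y$ with marginal $\sigma$. A linear map of this kind can only append a fixed state [Pec94, JSS04], so non-trivial models require non-linear maps. They show that the Leifer–Spekkens (LS) state over time [LS13] supplies such maps exactly for the models with positive partial transpose. They argue that non-linearity is no obstruction in principle, since several copies of the data can be processed jointly. They leave open how many copies this takes, and whether another state-over-time map would serve better than LS.

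Behind these questions lies a more basic one. How many copies of an unknown state does it take to hand back *one* of them undisturbed, together with a record that says something about it? Neither requirement is costly alone, and the procedure need not learn the state. We show that meeting both nevertheless takes order $d^2$ copies, the cost of full tomography [HHJ+17, OW16]. We also find the whole trade-off between copies, disturbance and correlation, up to absolute constants.

Several lines of work are close to this question. The no-broadcasting theorem [BCF+96] concerns a single input copy. Several copies are known to help, both in superbroadcasting of qubits [DMP05] and in reducing the back-action of work measurements [PBH+17]. Virtual broadcasting [PFBC24] keeps linearity and gives up positivity; its sampling cost is studied in [WX26]. Bounds for mixed-state cloning [FGSS26] and ensemble cloning [DCZ+26] concern producing additional copies, whereas here all but one may be consumed. To our knowledge, none of these works bounds the correlation that is compatible with one undisturbed copy.

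On the technical side, we use the decomposition behind equivariant channels and purity amplification [MT25, LTHC26], although our channels need not be equivariant. Our key estimate extends the known spectrum of the port-based teleportation operator [SSMH17]. The bounds on estimation build on indistinguishability techniques from spectrum testing [CHW07, FOW26, Wan26]. Indistinguishable ensembles have also been used to show that particular non-linear correlators are hard to observe [FCI25]. Our bounds on estimation hold for every data extension map, because they use only positivity and the marginal condition.

After fixing definitions in Sec. 2, we prove the information–disturbance theorem and its converse in Sec. 3. Sec. 4 treats procedures that only estimate expectation values and never prepare the extended state. Sec. 5 draws the consequences for models with inference and for their training. Sec. 6 discusses the scope of the results. Proofs not given in the main text are in App. A.

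## 2 Preliminaries

### 2.1 Notation and conventions

The visible system $X$ has dimension $d\ge2$, and the latent system $Y$ has any finite dimension $d_Y$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\operatorname{dist}(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$. Thus $-\log\|\sigma\|$ is the min-entropy of a state $\sigma$. An *observable* is a Hermitian operator of norm at most one. Identity tensor factors are suppressed.

We write $\sigma_U=U\sigma U^\dagger$, and $\mathbb E_U$ for the Haar average over $U(d)$. A state is *flat* if it is proportional to a projector. The letters $c,c'$ denote positive absolute constants, which may change from one statement to the next.

### 2.2 Data extension and its cost

For a channel $\mathcal E$ from $X$ to $Y$, let $J_{\mathcal E}=\sum_{ij}|j\rangle\langle i|\otimes\mathcal E(|i\rangle\langle j|)$. Then $\operatorname{tr}_YJ_{\mathcal E}=I$.

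**Definition 1** ([LBB26, Sec. 3]). A *data extension map* $\Phi$ assigns to each state $\sigma$ on $X$ a state on $X\otimes Y$ with $\operatorname{tr}_Y\Phi(\sigma)=\sigma$. A *state-over-time (SOT) map* assigns to $\mathcal E$ and $\sigma$ an operator $\mathcal E\odot\sigma$ on $X\otimes Y$ such that:

- **(M)** its marginals are $\sigma$ and $\mathcal E(\sigma)$;
- **(C)** it equals $J_{\mathcal E}\sigma$ whenever $J_{\mathcal E}$ and $\sigma\otimes I$ are diagonal in a common product basis.

Call $\mathcal E$ *admissible* for $\odot$ if $\mathcal E\odot(\cdot)$ sends states to states, and so is a data extension map. A model $\rho$ on $X\otimes Y$ *has inference* if $\rho=\mathcal E\odot\rho_X$ for an admissible $\mathcal E$.

The LS map is $\mathcal E\odot^{LS}\sigma=\sigma^{1/2}J_{\mathcal E}\sigma^{1/2}$. Its admissible channels are those with $J_{\mathcal E}\succeq0$. The Jordan-product map is $\frac12\{J_{\mathcal E},\sigma\}$.

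**Definition 2.** A map $\Phi$ can be *$\varepsilon$-prepared from $n$ copies* if some channel $\Lambda$ satisfies $\operatorname{dist}(\Lambda(\sigma^{\otimes n}),\Phi(\sigma))\le\varepsilon$ for all $\sigma$. A real function $f$ of states can be *$\varepsilon$-estimated from $n$ copies* if some measurement on $\sigma^{\otimes n}$ returns, for every $\sigma$, a number within $\varepsilon$ of $f(\sigma)$ with probability at least $2/3$.

This covers adaptive protocols, quasi-probability sampling and post-selection, provided all copies are counted. Computation is unlimited.

We measure a representation by what can be read from it about the visible system.

**Definition 3.** The *readable correlation* of a state $\omega$ on $X\otimes Y$ is
$$\mathsf C(\omega)=\sup_{\{B_y\}}\sum_y\big\|\omega_y-\operatorname{tr}(\omega_y)\,\omega_X\big\|_1,\qquad \omega_y=\operatorname{tr}_Y[\omega B_y],$$
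where the supremum is over finite POVMs on $Y$.

This is the distance from $\omega_X\otimes\omega_Y$ in the one-way LOCC norm. It lies in $[0,2]$, vanishes exactly on product states, and bounds the covariance of any two local observables. The triangle inequality gives
$$|\mathsf C(\omega)-\mathsf C(\omega')|\le3\|\omega-\omega'\|_1.\tag{1}$$

### 2.3 Some useful facts

For a Young diagram $\lambda$, let $\ell(\lambda)$ be the larger of its numbers of rows and columns. The box in row $i$ and column $j$ has *content* $j-i$. Let $(V_\lambda,q_\lambda)$ be the irreducible representation of $GL(d)$ labelled by $\lambda$, and let $E_{ab}$ denote the Lie algebra action of $|a\rangle\langle b|$. We use four standard facts [GW09, OW16].

- **(F1) Schur–Weyl duality.** We have $\sigma^{\otimes n}=\bigoplus_{\lambda\vdash n}p_\lambda\,\hat q_\lambda(\sigma)\otimes u_\lambda$, where $\hat q_\lambda=q_\lambda/\operatorname{tr}q_\lambda$ and $u_\lambda$ is maximally mixed. The distribution $p_\lambda$ is that of the RSK shape of a word of $n$ independent letters drawn from the spectrum of $\sigma$. The first row has the length of the word's longest weakly increasing subsequence. The first column has the length of its longest strictly decreasing one.
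- **(F2) Branching.** The representation $\nu$ of $GL(k+1)$ restricts to the multiplicity-free sum of the representations $\mu$ of $GL(k)$ with $\nu_1\ge\mu_1\ge\nu_2\ge\dots\ge\mu_k\ge\nu_{k+1}$.
- **(F3) Casimir.** On the representation $\nu$ of $GL(k)$, the operator $\sum_{ab}E_{ab}E_{ba}$ equals $k|\nu|$ plus twice the sum of the contents of $\nu$.
- **(F4) Pieri's rule.** If $\lambda$ has fewer than $d$ rows, then $V_\lambda\otimes(\mathbb C^d)^*$ is multiplicity-free. Its components are the $V_\mu$ with $\mu$ obtained by removing a box from $\lambda$, and one more, of highest weight $(\lambda_1,\dots,\lambda_{d-1},-1)$.

We also need one Haar integral. For a random projector $P$ of rank $r$ and the swap $S$,
$$\mathbb E\,P\otimes P=\frac{r(rd-1)I+r(d-r)S}{d(d^2-1)}.$$
Hence for Hermitian $A,M$, with $M^\circ=M-\operatorname{tr}(M)I/d$,
$$\mathbb E\left[\frac{\operatorname{tr}(PAPM)}r-\frac{\operatorname{tr}(PA)\operatorname{tr}(PM)}{r^2}\right]=\gamma\,\frac{\operatorname{tr}(AM^\circ)}d,\qquad\gamma=\frac{d(r^2-1)}{r(d^2-1)}.\tag{2}$$
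For $d\ge4$ and $r=\lfloor d/2\rfloor$ one has $\gamma\ge0.3$, and $\gamma\ge0.4$ if $d$ is even.

## 3 Non-trivial extensions need tomographically many copies

### 3.1 The trade-off

The following theorem assumes nothing about the origin of the extension or the size of $Y$.

**Theorem 4.** Let $\Lambda$ be a channel from $X^{\otimes n}$ to $X\otimes Y$, let $\sigma$ be a state, and put $s=\|\sigma\|$.

1. If $\operatorname{tr}_Y\Lambda(\tau^{\otimes n})=\tau$ for all states $\tau$, then $\mathsf C(\Lambda(\sigma^{\otimes n}))\le136\,s\sqrt n$.
2. For arbitrary $\Lambda$, put $\omega_U=\Lambda(\sigma_U^{\otimes n})$ and suppose that $\mathbb E_U\operatorname{dist}(\operatorname{tr}_Y\omega_U,\sigma_U)\le\varepsilon$. If $\Delta=\operatorname{dist}(\sigma,I/d)>0$, then
$$\mathbb E_U\,\mathsf C(\omega_U)\le50\sqrt{\frac{\varepsilon+s\sqrt n}{\Delta}}.$$
3. If, in the setting of (2), $\sigma$ is flat of rank at most $d/2$, then
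$$\mathbb E_U\,\mathsf C(\omega_U)\le10\sqrt\varepsilon+650\,s\sqrt n.$$

Some dependence on $\Delta$ is necessary, since the orbit of $I/d$ is a single known state. The bound in (3) is optimal in all parameters at once.

**Theorem 5.** Let $d\ge4$ be even, $n\ge2$ and $0\le\varepsilon\le1$, and let $\sigma$ be flat of rank $d/2$. Let $\mathsf C^*$ be the supremum of $\mathbb E_U\mathsf C(\omega_U)$ over all $Y$ and $\Lambda$ with $\mathbb E_U\operatorname{dist}(\operatorname{tr}_Y\omega_U,\sigma_U)\le\varepsilon$. Then
$$c\min\Big\{1,\sqrt\varepsilon+\frac{\sqrt n}d\Big\}\le\mathsf C^*\le c'\min\Big\{1,\sqrt\varepsilon+\frac{\sqrt n}d\Big\}.$$

The term $\sqrt\varepsilon$ is achieved by a weak measurement on a single copy. So the first $\varepsilon d^2$ further copies improve on one copy by at most a constant factor.

For a small latent system, Theorem 4 also bounds the trace distance from a product state. Indeed, expanding in Hermitian matrix units on $Y$ gives $\|\omega-\omega_X\otimes\omega_Y\|_1\le d_Y^2\,\mathsf C(\omega)$. No such conclusion holds for large $Y$. To see this, apply a swap test to two copies, and put the second copy and the outcome into $Y$. The marginal on $X$ is exactly $\sigma$. Repeating the test reproduces the outcome with certainty, against probability at most $(1+s)/2$ on the product of the marginals.

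### 3.2 Passing a copy through

The proof separates two ways of producing the output. A channel can pass on one of its inputs, possibly in superposition over which one. We show that it then learns almost nothing about that input. We also show that everything orthogonal to this strategy returns an output almost unrelated to $\sigma$.

Adjoin a basis vector $|*\rangle$ to $\mathbb C^d$, to be thought of as the vacancy left by the departing copy. Consider the representation of $GL(d+1)$ labelled by $\lambda\vdash n$. By (F2), the kernel of $E_{**}$ is $V_\lambda$. The eigenspace of $E_{**}$ for the eigenvalue one is
$$W_\lambda\cong\bigoplus_{\mu=\lambda-\square}V_\mu .$$
For $a\le d$, the operator $E_{*a}$ maps $V_\lambda$ to $W_\lambda$, and its adjoint $E_{a*}$ annihilates $V_\lambda$. The commutation relations therefore give
$$E_{b*}E_{*a}=E_{ba}\quad\text{on }V_\lambda.\tag{3}$$

Define the *pass-through operators*
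$$K_\chi=\sum_{a=1}^d|a\rangle\langle\chi|E_{*a}\ :\ V_\lambda\to\mathbb C^d,\qquad\chi\in W_\lambda.$$
They form a subspace $\mathcal P_\lambda$ of $\operatorname{Hom}(V_\lambda,\mathbb C^d)$. The single-copy marginal of $Q\otimes u_\lambda$ has $(a,b)$ entry $\operatorname{tr}(QE_{ba})/n$. By Eq. (3), this marginal equals
$$\frac1n\sum_\chi K_\chi QK_\chi^\dagger,\tag{4}$$
where $\chi$ runs over any orthonormal basis of $W_\lambda$.

We need three lemmas, proved in App. A.1. In each, $s=\|\sigma\|$ and $\ell=\ell(\lambda)$.

**Lemma 6.** If $s\sqrt n\le1$ and $\lambda$ has distribution $p_\lambda$, then $\Pr[\ell\ge k]\le2^{1-k}$ for all integers $k\ge16\sqrt n$. In particular, $\mathbb E\ell\le17\sqrt n$ and $\mathbb E\ell^2\le257n$.

**Lemma 7.** For every $K\in\mathcal P_\lambda$ and every state $\sigma$, the operator $\alpha=Kq_\lambda(\sigma)K^\dagger$ satisfies
$$\|\alpha-\operatorname{tr}(\alpha)\sigma\|_1\le8\ell s\operatorname{tr}\alpha.$$

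This holds for each $K$ separately, so even conditioning on a very unlikely outcome leaves the passed copy close to $\sigma$.

For $0\preceq T\preceq I$, put $T_U=UTU^\dagger$ and
$$Q_T(K)=\mathbb E_U\operatorname{tr}\big[T_UK\hat q_\lambda(\sigma_U)K^\dagger\big].$$

**Lemma 8.** Suppose that $\ell s\le1/2$. Write $K=K^1+K^0$, with $K^1\in\mathcal P_\lambda$ and $K^0$ in its Hilbert–Schmidt orthogonal complement. Then
$$Q_T(K)=Q_T(K^1)+Q_T(K^0),\qquad Q_T(K^0)\le(1+2\ell s)\frac{\operatorname{tr}T}d\,Q_I(K^0).$$

*Proof of Theorem 4.* All three claims are trivial if $s\sqrt n>1$, so assume otherwise. Let $\Lambda_\lambda(Q)=\Lambda(Q\otimes u_\lambda)$, with Kraus operators
$$F_{\lambda j}=\sum_kK_{\lambda jk}\otimes|k\rangle_Y .$$
For Hermitian $\omega$, define
$$\mathsf C_\sigma(\omega)=\sup_{\{B_y\}}\sum_y\|\omega_y-\operatorname{tr}(\omega_y)\sigma\|_1 .$$
This is a seminorm bounded by $2\|\omega\|_1$. For states, $\mathsf C(\omega)\le\mathsf C_\sigma(\omega)+\|\omega_X-\sigma\|_1$. Refining a POVM can only increase the sum, so rank-one POVMs suffice.

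If every component of $F$ lies in $\mathcal P_\lambda$, then so does $\langle b|_YF$ for every vector $b$. Lemma 7 then gives
$$\mathsf C_\sigma\big(F\hat q_\lambda(\sigma)F^\dagger\big)\le8\ell s\operatorname{tr}\big[F\hat q_\lambda(\sigma)F^\dagger\big].\tag{5}$$

*Part (1).* The operators $\tau^{\otimes n}$ span the permutation-invariant operators. Hence $\operatorname{tr}_Y\circ\Lambda_\lambda$ is the channel in Eq. (4). All Kraus families of a channel have the same span, so every $K_{\lambda jk}$ lies in $\mathcal P_\lambda$. Summing Eq. (5) gives $\mathsf C\le8s\,\mathbb E\ell\le136s\sqrt n$.

*A common step for parts (2) and (3).* Call $\lambda$ *good* if $\ell s\le1/2$ in part (2), or if $\ell s\le1/8$ in part (3). For good $\lambda$, split $F_{\lambda j}=F^1_{\lambda j}+F^0_{\lambda j}$ componentwise as in Lemma 8. For other $\lambda$, set $F^1_{\lambda j}=0$ and $F^0_{\lambda j}=F_{\lambda j}$. Put
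$$w_\lambda=\sum_{jk}Q_I(K^0_{\lambda jk}),\qquad w=\sum_\lambda p_\lambda w_\lambda .$$
Trace preservation and Lemma 8 give $\sum_{jk}Q_I(K^1_{\lambda jk})=1-w_\lambda$.

Let $M_i$ be the block row with blocks $\sqrt{p_\lambda}\,F^i_{\lambda j}\,\hat q_\lambda(\sigma_U)^{1/2}$, and let $M=M_0+M_1$. Then $\omega_U=MM^\dagger$, while $\mathbb E_U\|M_0\|_2^2=w$ and $\mathbb E_U\|M_1\|_2^2=1-w$. Since
$$MM^\dagger-M_1M_1^\dagger=MM_0^\dagger+M_0M_1^\dagger,$$
Cauchy–Schwarz yields $\mathbb E_U\|\omega_U-M_1M_1^\dagger\|_1\le2\sqrt w$. By Eq. (5), $\mathbb E_U\mathsf C_{\sigma_U}(M_1M_1^\dagger)\le8s\,\mathbb E\ell$. Altogether,
$$\mathbb E_U\mathsf C(\omega_U)\le4\sqrt w+136s\sqrt n+2\varepsilon.\tag{6}$$

It remains to bound $w$. For any $0\preceq T\preceq I$, the hypothesis on the marginal gives
$$\operatorname{tr}(\sigma T)-\varepsilon\le\mathbb E_U\operatorname{tr}(T_U\omega_U)=\sum_\lambda p_\lambda\sum_{jk}Q_T(K_{\lambda jk}).\tag{7}$$

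*Part (2).* Choose $T$ with $\operatorname{tr}(\sigma T)-\operatorname{tr}(T)/d=\Delta$. For good $\lambda$, Lemmas 7 and 8 bound the inner sum in Eq. (7) by
$$(\operatorname{tr}\sigma T+4\ell s)(1-w_\lambda)+(\operatorname{tr}\sigma T-\Delta+2\ell s)w_\lambda\le\operatorname{tr}\sigma T-\Delta w_\lambda+4\ell s.$$
For other $\lambda$ the right-hand side exceeds one, so it is an upper bound there too. Hence
$$w\le z:=(\varepsilon+68s\sqrt n)/\Delta .$$
Eq. (6) now gives $\mathbb E_U\mathsf C(\omega_U)\le\min\{2,4\sqrt z+2z\}\le6\sqrt z$. The claim follows because $6\sqrt{68}<50$.

*Part (3).* Let $T$ be the support projector of $\sigma$. The inner sum in Eq. (7) is always at most one. For good $\lambda$ it is at most $1-w_\lambda/4$, by Lemma 8. Hence
$$w\le4\varepsilon+\Pr[\ell s>1/8]\le4\varepsilon+64\cdot257\,s^2n.$$
Substituting into Eq. (6) proves the claim. ∎

### 3.3 An exact physical extension

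Tomography followed by re-preparation only approximates the marginal. Measuring the vacancy register $W_\lambda$ preserves the marginal exactly and attains the optimal rate.

**Proposition 9.** For every $n\ge2$ and every projector $R$ there is a channel $\Lambda$, with classical $Y$, such that $\operatorname{tr}_Y\Lambda(\sigma^{\otimes n})=\sigma$ for all $\sigma$. Whenever $s=\|\sigma\|\le n^{-1/2}$, it satisfies
$$\mathsf C(\Lambda(\sigma^{\otimes n}))\ge\frac{(n-1)\|\Gamma\|_1-s/400}{16\sqrt n},\qquad\Gamma=\sigma R\sigma-\operatorname{tr}(\sigma^2R)\,\sigma .$$

*Proof.* See App. A.1. ∎

When $\|\Gamma\|_1\ge s/5$, the right-hand side is at least $s\sqrt n/200$. For example, take $R=I$ and let $\sigma$ have eigenvalues $2/(3r)$ and $1/(3r)$, each with multiplicity $r$. Then $\|\Gamma\|_1=2s/9$. So the threshold $n\asymp\|\sigma\|^{-2}$ in Theorem 4 is attained at every scale of entropy.

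*Proof of Theorem 5.* The upper bound is Theorem 4(3). For the lower bound, let $R$ have rank $d/2$ and put $Z=2R-I$.

By Eq. (2), $\mathbb E_U\|\Gamma\|_1\ge\mathbb E_U\operatorname{tr}(Z\Gamma)=\gamma s/2\ge s/5$, where $s=2/d$. Applying Proposition 9 to $\min\{n,d^2/4\}$ of the copies gives
$$\mathsf C^*\ge\min\{2\sqrt n/d,1\}/200 .$$

Next let $\eta=\min\{\varepsilon,1/2\}$, and measure one copy with Kraus operators $(\sqrt{1-\eta}\,I\pm\sqrt\eta\,Z)/\sqrt2$. The output marginal is $(1-\eta)\sigma_U+\eta Z\sigma_UZ$, which is within distance $\varepsilon$ of $\sigma_U$. The covariance of $Z$ with the recorded sign is
$$2\sqrt{\eta(1-\eta)}\,\big(1-(\operatorname{tr}\sigma_UZ)^2\big).$$
Since $\mathbb E_U(\operatorname{tr}\sigma_UZ)^2=1/(d^2-1)$, we get $\mathsf C^*\ge\sqrt\eta$. The better of the two protocols gives the claim. ∎

## 4 Estimation without preparation

As [LBB26, Sec. 3.4] point out, training does not require the extended state itself, only expectation values in it. Theorem 4 does not exclude cheap estimates of these, so we treat them separately.

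Throughout this section, $\Phi$ is an arbitrary data extension map, not even assumed measurable. We fix observables $A$ on $X$ and $B$ on $Y$, and put
$$f(\tau)=\operatorname{tr}[\Phi(\tau)(A\otimes B)].$$
Positivity and the marginal condition give $-\tau\preceq\operatorname{tr}_Y[\Phi(\tau)B]\preceq\tau$. The middle operator therefore equals $\tau^{1/2}H\tau^{1/2}$ with $\|H\|\le1$, and so
$$|f(\tau)|\le\|\tau^{1/2}A\tau^{1/2}\|_1.\tag{8}$$
For centred $A$, the right-hand side is small on random states of low rank. An estimator must then also report a small value on every state that it cannot distinguish from these.

**Theorem 10.** If $f$ can be $\varepsilon$-estimated from $n$ copies, then every state $\sigma$ with $\operatorname{tr}(\sigma A)=0$ satisfies
$$|f(\sigma)|\le2\varepsilon+35\sqrt{n\|\sigma\|}.$$

*Proof.* See App. A.2. ∎

Beyond order $d$ copies, an estimator can recognise $I/d$ itself. It still fails on nearby states until the number of copies is almost $d^2$.

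**Theorem 11.** Let $\operatorname{tr}A=0$ and $0<\delta\le1/40$. Suppose that $f$ can be $\varepsilon$-estimated from $n$ copies, with $1\le n\le c\,\delta^6d^2/\log^4d$. Then there is a state $\sigma$, with an eigenprojector $\pi$ belonging to a single eigenvalue, such that
$$\operatorname{rank}\pi\ge(1-20\delta)d,\qquad\operatorname{tr}(\sigma\pi)\ge1-20\delta,\qquad|f(\sigma)|\le2\varepsilon+57\sqrt\delta .$$

*Proof.* See App. A.2. ∎

The exact degeneracy of the eigenvalue will let us apply this theorem to SOT maps without assuming any continuity.

## 5 Consequences for models with inference

### 5.1 Arbitrary state-over-time maps

Let $\rho$ be any model with inference, for any SOT map. Suppose that $\operatorname{tr}(\rho_XA)=0$ and $\kappa=|\operatorname{tr}\rho(A\otimes B)|>0$. The extended inference map sends $\rho_X$ to $\rho$. By Theorem 10, estimating its correlation $f$ to accuracy $\kappa/4$ requires
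$$n\ge\frac{\kappa^2}{4900\,\|\rho_X\|}.\tag{9}$$
The cost is thus exponential in the min-entropy of the visible marginal, whichever SOT map is chosen.

For $\rho_X=I/d$ this bound is of order $d$. Conditions (M) and (C) alone cannot give more. Call $\mathcal E$ *classical* if $J_{\mathcal E}$ is diagonal in a product basis.

**Proposition 12.** For every $\varepsilon>0$ there is an SOT map for which every classical $\mathcal E$ is admissible, and $\mathcal E\odot(\cdot)$ can be $\varepsilon$-prepared from $O_\varepsilon(d)$ copies.

*Proof.* See App. A.3. ∎

This map tests whether the data are nearly classical for $\mathcal E$, and returns a product state if they are not. Theorem 4 shows that such triviality on typical data is unavoidable when the error is small and $n\ll d^2$.

### 5.2 Regular state-over-time maps

**Definition 13.** An SOT map is *regular* if, for all states $\sigma$:

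- **(A)** the map $\mathcal E\mapsto\mathcal E\odot\sigma$ is affine on channels;
- **(U)** $\mathcal E(U^\dagger\cdot U)\odot\sigma_U=U(\mathcal E\odot\sigma)U^\dagger$ for all channels $\mathcal E$ and unitaries $U$ on $X$.

Condition (A), called process-linearity in [PF23], says that choosing the encoder at random mixes the joint states accordingly. Condition (U) says that $X$ has no preferred basis. All four SOT maps studied in [LBB26] are regular. Neither condition asks for linearity or continuity in $\sigma$.

**Lemma 14.** Let $\odot$ be regular, and let $\pi$ be the eigenprojector of a state $\sigma$ for the eigenvalue $t$. Then $\pi(\mathcal E\odot\sigma)\pi=t\,\pi J_{\mathcal E}\pi$ for every channel $\mathcal E$.

*Proof.* See App. A.3. ∎

In particular $\mathcal E\odot(I/d)=J_{\mathcal E}/d$. Hence every channel that is admissible for some regular map is admissible for LS.

**Theorem 15.** Let $d\ge4$, let $\odot$ be regular and $\mathcal E$ admissible, and write $J=J_{\mathcal E}$ and $\Phi=\mathcal E\odot(\cdot)$.

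1. Let $\kappa=\mathsf C(J/d)$. If $\Phi$ can be $c\kappa^2$-prepared from $n$ copies, then $n\ge c\kappa^2d^2$.
2. Let $A,B$ be observables with $\operatorname{tr}A=0$, and let $\kappa=|\operatorname{tr}J(A\otimes B)|/d$. If $\sigma\mapsto\operatorname{tr}[\Phi(\sigma)(A\otimes B)]$ can be $\kappa/4$-estimated from $n\ge1$ copies, then $n\ge c\kappa^{12}d^2/\log^4d$.
3. The map $\mathcal E\odot^{LS}(\cdot)$ can be $\varepsilon$-prepared from $O(d^2/\varepsilon^4)$ copies.

Note that $\mathsf C(J/d)=0$ only for discard-and-prepare channels.

*Proof.* We may assume $\kappa>0$ in (1) and (2).

(1) Let $\sigma=P/r$, with $P$ a random projector of rank $r=\lfloor d/2\rfloor$. The state $\Phi(\sigma)$ has marginal $\sigma$, so it is supported on the range of $P\otimes I$. Lemma 14 gives $\Phi(\sigma)=PJP/r$.

For a POVM $\{B_y\}$, let $M_y=\operatorname{tr}_Y[JB_y]$ and $A_y=\operatorname{sign}M_y^\circ$. Testing the $y$-th term of Definition 3 against $A_y$ and using Eq. (2) gives
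$$\mathbb E\,\mathsf C(\Phi(\sigma))\ge\frac\gamma d\sum_y\|M_y^\circ\|_1 .$$
The supremum of the right-hand side over POVMs is $\gamma\kappa$. If $\Phi$ is $\varepsilon$-prepared from $n$ copies, Eq. (1) and Theorem 4(3) therefore give
$$0.3\,\kappa\le6\varepsilon+10\sqrt\varepsilon+650\sqrt n/r .$$
This proves (1).

(2) Let $M=\operatorname{tr}_Y[JB]$. Since $J\succeq0$ and $\operatorname{tr}_YJ=I$, we have $\|M\|\le1$. Suppose that $n$ satisfies the hypothesis of Theorem 11, and let $\sigma,\pi$ be as provided there, with eigenvalue $t$.

The gentle measurement inequality gives $\|\Phi(\sigma)-\pi\Phi(\sigma)\pi\|_1\le2\sqrt{20\delta}$. By Lemma 14,
$$|f(\sigma)-t\operatorname{tr}(\pi A\pi M)|\le2\sqrt{20\delta}.$$
Moreover, $|\operatorname{tr}(\pi A\pi M)-\operatorname{tr}(AM)|\le40\delta d$ and $1-20\delta\le td\le(1-20\delta)^{-1}$. Hence $|f(\sigma)|\ge\kappa-c'\sqrt\delta$. Theorem 11 gives $|f(\sigma)|\le\kappa/2+57\sqrt\delta$. These bounds conflict when $\delta$ is a small enough constant times $\kappa^2$.

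(3) For any states $\sigma,\tau$, the operators $\sigma^{1/2}J^{1/2}$ and $\tau^{1/2}J^{1/2}$ have unit Hilbert–Schmidt norm. Therefore
$$\operatorname{dist}(\mathcal E\odot^{LS}\sigma,\mathcal E\odot^{LS}\tau)\le\|(\sigma^{1/2}-\tau^{1/2})J^{1/2}\|_2=\|\sigma^{1/2}-\tau^{1/2}\|_2\le\|\sigma-\tau\|_1^{1/2},\tag{10}$$
where the last step is the Powers–Størmer inequality. With $O(d^2/\varepsilon^4)$ copies, tomography returns a state $\hat\sigma$ with $\mathbb E\|\hat\sigma-\sigma\|_1\le\varepsilon^2$ [OW16]. Prepare $\mathcal E\odot^{LS}\hat\sigma$. ∎

Among regular maps, LS is thus optimal in two respects. It admits the largest set of inference channels. At constant correlation and small constant error, its preparation cost is also minimal up to a constant factor.

### 5.3 Summary: the cost of one training step

Let $X$ consist of $N$ qubits, so that $d=2^N$, and let $Y$ be one qubit. Consider a Boltzmann machine with a single weight,
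$$\rho_\theta=\frac{\exp(\theta\,Z_1\otimes Z)}{2d\cosh\theta}.$$
Further weights and biases may be present and currently set to zero.

Exact-inference training [LBB26, Sec. 3.4] at the current value $\theta_0\ne0$ minimises the relative entropy $D(\Phi(\sigma)\|\rho_\theta)$, where $\Phi=\mathcal E_{\theta_0}\odot(\cdot)$. Its gradient is
$$\partial_\theta D=\tanh\theta-\operatorname{tr}[\Phi(\sigma)(Z_1\otimes Z)].$$
Since $\Phi(I/d)=\rho_{\theta_0}$, the results above apply with $\kappa=|\tanh\theta_0|$. For fixed $\theta_0$ and sufficiently small constant error, the numbers of copies are as follows.

| Setting | One extended data point | One gradient |
|---|---|---|
| Classical data | $1$ | $O(1)$ |
| Jordan product (linear, not positive) | not a state in general | $O(1)$ |
| Best SOT map with inference | $\Theta(2^N)$ | $\Theta(2^N)$ |
| Any regular SOT map with inference | $\Omega(4^N)$ | $\Omega(4^N/N^4)$ |
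| Leifer–Spekkens | $\Theta(4^N)$ | $\Omega(4^N/N^4)$ and $O(4^N)$ |

Here we used that a constant number of preparations suffices to estimate the gradient.

## 6 Discussion

The no-go theorem for linear data extension is the first case of a trade-off that persists up to the cost of tomography. Non-linearity makes non-trivial extensions possible, but on general high-entropy data it does so only at exponential cost. No choice of SOT map avoids this. Nor does approximate inference with a separately parametrised extension map, since Theorems 4, 10 and 11 make no reference to SOT maps.

The results concern procedures that must work on all data states, or on average over a unitary orbit. They do not apply when the data are promised to lie in an efficiently learnable family, and they give little for data of small min-entropy. They also do not affect the use of a trained model, because its inference and generation channels act on single copies. Objectives that need no data extension are outside their scope. One example is the marginal relative entropy, whose gradient is linear in the data [Wil25].

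A sample-efficient version of the framework of [LBB26] must therefore restrict the data, or give up either positivity of the extended state or preservation of its visible marginal. Both of the latter relaxations are raised in that work.

Two questions remain open. We do not know whether the factor $\log^4d$ in Theorem 15(2) can be removed; a factor of this size does occur in spectrum estimation [Wan26]. We also do not know the exact limiting trade-off between correlation and disturbance when $n/d^2$ tends to a constant.

## A Proofs

### A.1 Proofs Sec. 3

*Proof of Lemma 6.* Fix $k$ positions in the random word of (F1). The probability that their letters are weakly increasing is the complete symmetric polynomial $h_k$ of the spectrum. The probability that they are strictly decreasing is at most $h_k$. Since $\operatorname{tr}\sigma^j\le s^{j-1}$,
$$h_k=\frac1{k!}\sum_{\pi\in S_k}\operatorname{tr}(\pi\sigma^{\otimes k})\le\frac1{k!}\sum_{\pi\in S_k}s^{k-\operatorname{cyc}\pi}=\frac1{k!}\prod_{j<k}(1+js)\le\frac{(1+ks)^k}{k!}.$$
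For $k\ge16\sqrt n$, a union bound and $k!\ge(k/e)^k$ give
$$\Pr[\ell\ge k]\le2\Big(e^2\Big(\frac n{k^2}+\frac{ns}k\Big)\Big)^k\le2\Big(\frac{17e^2}{256}\Big)^k\le2^{1-k}.$$
The bounds on the moments follow from $\sum_{k\ge17}k^22^{1-k}<0.01$. ∎

*Proof of Lemma 7.* For an operator $N$ on $\mathbb C^d$, define the operator
$$G(N)=\sum_{a,b\le d}N_{ab}E_{*b}E_{a*}\quad\text{on }W_\lambda .$$
It is linear in $N$ and independent of the orthonormal basis used.

*Step 1: projectors.* We claim that for a projector $R$ of rank $m\ge1$, every eigenvalue of $G(R)-m$ is the content of a box of $\lambda$.

Choose the basis so that $R$ projects onto the first $m$ vectors. Let $\Omega_m$ and $\Omega_{m+1}$ be the Casimir operators for the index sets $\{1,\dots,m\}$ and $\{1,\dots,m,*\}$. By (F2), $W_\lambda$ is spanned by vectors that lie both in a $GL(m+1)$-irreducible $\nu\subseteq\lambda$ and in a $GL(m)$-irreducible $\mu=\nu-\square$.

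On such a vector, $\sum_{a\le m}E_{aa}=|\mu|$ and $E_{**}=1$. Using $[E_{a*},E_{*a}]=E_{aa}-E_{**}$, we get
$$\Omega_{m+1}-\Omega_m=\sum_{a\le m}(E_{*a}E_{a*}+E_{a*}E_{*a})+E_{**}^2=2G(R)+|\mu|-m+1 .$$
By (F3), the left-hand side equals $m+|\mu|+1+2\operatorname{cont}(\square)$. So $G(R)=m+\operatorname{cont}(\square)$ on this vector, as claimed.

*Step 2: positive operators.* Step 1 gives $\|G(R)-\operatorname{tr}R\|\le\ell$ for every projector $R$. Any $N\succeq0$ equals $\int_0^{\|N\|}R_t\,dt$, where $R_t$ is its spectral projector for $(t,\infty)$. Hence
$$\|G(N)-\operatorname{tr}N\|\le\ell\,\|N\|.\tag{11}$$

*Step 3: inserting the state.* Let $K=K_\chi$, let $g$ be the action of $\sigma^{1/2}\oplus1$ on the $GL(d+1)$-representation, and put $\xi=g\chi\in W_\lambda$. The action is polynomial, so $g$ is defined for singular $\sigma$ too.

For $v\in\mathbb C^d$, write $E_{v*}=\sum_av_aE_{a*}$. Then $K^\dagger v=E_{v*}\chi$ and $gE_{v*}=E_{(\sigma^{1/2}v)*}\,g$. It follows that
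$$\langle v|\alpha|v\rangle=\|gE_{v*}\chi\|^2=\langle\xi|G(\sigma^{1/2}|v\rangle\langle v|\sigma^{1/2})|\xi\rangle .$$
By linearity and Eq. (11), every $0\preceq T\preceq I$ satisfies
$$\big|\operatorname{tr}(T\alpha)-\operatorname{tr}(T\sigma)\|\xi\|^2\big|\le\ell s\|\xi\|^2 .$$

The lemma is trivial if $\ell s>1/2$. Otherwise, the case $T=I$ gives $\|\xi\|^2\le2\operatorname{tr}\alpha$. Combining the cases $T$ and $I$ then gives
$$\operatorname{tr}\big[T(\alpha-\operatorname{tr}(\alpha)\sigma)\big]\le2\ell s\|\xi\|^2\le4\ell s\operatorname{tr}\alpha .$$
The operator $\alpha-\operatorname{tr}(\alpha)\sigma$ is traceless, so its trace norm is twice the maximum of the left-hand side over $T$. ∎

*Proof of Lemma 8.* Since $s\ge1/d$, we have $\ell\le d/2$. Put $D=\dim V_\lambda$, and let $U(d)$ act on $\operatorname{Hom}(V_\lambda,\mathbb C^d)$ by $K\mapsto UKq_\lambda(U)^\dagger$.

The map $\chi\mapsto K_\chi$ is antilinear and equivariant. By Eq. (11),
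$$\|K_\chi\|_2^2=\langle\chi|G(I)|\chi\rangle\ge(d-\ell)\|\chi\|^2,$$
so it is also injective. By (F4), $\operatorname{Hom}(V_\lambda,\mathbb C^d)$ is multiplicity-free, $\mathcal P_\lambda$ contains all its components but one, and $\mathcal P_\lambda^\perp$ is irreducible.

The form $Q_T$ is invariant and positive semi-definite, and its trace is $\operatorname{tr}T$. By Schur's lemma it is block diagonal and scalar on each component. This proves the first claim. It also gives
$$Q_T(K^0)\le\frac{\operatorname{tr}T}{\dim\mathcal P_\lambda^\perp}\|K^0\|_2^2,\qquad Q_I(K^0)=\frac{\|K^0\|_2^2}D,$$
where the equality uses $\mathbb E_U\hat q_\lambda(\sigma_U)=I/D$.

It remains to bound the dimension. By Eqs. (11) and (3),
$$(d-\ell)\dim W_\lambda\le\operatorname{tr}G(I)=\sum_a\operatorname{tr}_{V_\lambda}E_{aa}=nD .$$
Since $n\le\ell^2$, this gives
$$\frac{\dim\mathcal P_\lambda}{dD}\le\frac{2n}{d^2}\le2(\ell s)^2\le\ell s .$$
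So $\dim\mathcal P_\lambda^\perp\ge(1-\ell s)dD$. The second claim follows from $(1-\ell s)^{-1}\le1+2\ell s$. ∎

*Proof of Proposition 9.* Let $m=\operatorname{rank}R$, and take $R$ to project onto the first $m$ basis vectors. The channel measures $\lambda$ and discards the multiplicity space. It then applies the instrument with Kraus operators $K_\chi/\sqrt n$, where $\chi$ runs over an orthonormal eigenbasis of $G(R)$. It records $y=(\lambda,\chi)$ in $Y$. By Eq. (4), the marginal on $X$ is exactly $\sigma$.

Let $c_y$ be the eigenvalue of $G(R)-m$ on $\chi$, so that $|c_y|\le\ell$. Let $\omega_y$ be the unnormalised output for the outcome $y$. By Eq. (3), on $V_\lambda$,
$$E_{b*}(G(R)-m)E_{*a}=\sum_{k\le m}E_{bk}E_{ka}-mE_{ba}.$$
On $X^{\otimes n}$, the right-hand side is $\sum_{k\le m}\sum_{i\ne j}|b\rangle\langle k|_i\,|k\rangle\langle a|_j$. Its expectation in $\sigma^{\otimes n}$ is $n(n-1)\langle a|\sigma R\sigma|b\rangle$. Hence $\sum_yc_y\omega_y=(n-1)\sigma R\sigma$, and so
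$$\sum_yc_y\big(\omega_y-\operatorname{tr}(\omega_y)\sigma\big)=(n-1)\Gamma .$$

The terms with $\ell\le16\sqrt n$ have total trace norm at most $16\sqrt n\,\mathsf C(\Lambda(\sigma^{\otimes n}))$. The remaining terms have $\ell\ge23$, because $n\ge2$. By Lemmas 6 and 7, their total trace norm is at most $8s\sum_{k\ge23}k^22^{1-k}\le s/400$. ∎

### A.2 Proofs Sec. 4

*Proof of Theorem 10.* We apply the tilting method of [FOW26] to a Wishart matrix with covariance $\sigma$. Put $s=\|\sigma\|$. We may assume $ns\le1$, since the claim is otherwise trivial.

Let $r=10n$, and let $H$ be a $d\times r$ matrix of independent centred complex Gaussians of variance $1/r$. Put $W=\sigma^{1/2}HH^\dagger\sigma^{1/2}$. Wick's formula and the Jucys identity give
$$\mathbb E\,W^{\otimes n}=\sigma^{\otimes n}F,\qquad F=\sum_{\pi\in S_n}r^{\operatorname{cyc}\pi-n}\pi=\prod_{k=1}^n\Big(1+\frac{L_k}r\Big),$$
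where $L_k=\sum_{j<k}(j\,k)$. The $L_k$ commute with each other and with $\sigma^{\otimes n}$. As in the proof of Lemma 6, the numbers $Z_m=\mathbb E(\operatorname{tr}W)^m$ satisfy
$$1\le Z_m\le\prod_{j<m}(1+js/r)\le e^{m^2s/(2r)}.$$

Reweight the law of $W$ by $(\operatorname{tr}W)^n/Z_n$, and write $\mathbb E'$ for the new expectation. The state $\tau=W/\operatorname{tr}W$ then satisfies $\mathbb E'\tau^{\otimes n}=\sigma^{\otimes n}F/Z_n$.

*The ensemble resembles $\sigma$.* We have $\|L_k\|/r\le0.1$ and $\operatorname{tr}(\sigma^{\otimes n}L_k)\ge0$. Also,
$$\operatorname{tr}(\sigma^{\otimes n}L_k^2)=(k-1)+(k-1)(k-2)\operatorname{tr}\sigma^3\le2(k-1).$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$D(\sigma^{\otimes n}\|\mathbb E'\tau^{\otimes n})=\log Z_n-\operatorname{tr}(\sigma^{\otimes n}\log F)\le\frac{n^2s}{2r}+\frac{n^2}{r^2}\le0.06 .$$
By Pinsker's inequality, the two states are at distance at most $0.18$.

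*The function $f$ is small on the ensemble.* The operator $N=\sigma^{1/2}A\sigma^{1/2}$ is traceless, so $\mathbb E\|H^\dagger NH\|_2^2=\operatorname{tr}N^2\le s$. By polar decomposition,
$$\operatorname{tr}(W)\,\|\tau^{1/2}A\tau^{1/2}\|_1=\|H^\dagger NH\|_1\le\sqrt r\,\|H^\dagger NH\|_2 .$$
Cauchy–Schwarz now gives
$$\mathbb E'\|\tau^{1/2}A\tau^{1/2}\|_1\le Z_{2n-2}^{1/2}\sqrt{rs}\le3.5\sqrt{ns}.$$

By Markov's inequality and Eq. (8), the estimator run on $\mathbb E'\tau^{\otimes n}$ returns a value of modulus at most $\varepsilon+35\sqrt{ns}$ with probability at least $0.9\cdot\frac23=0.6$. On $\sigma^{\otimes n}$ it does so with probability at least $0.42>1/3$. Some such value therefore lies within $\varepsilon$ of $f(\sigma)$. ∎

For Theorem 11 we need two further lemmas. The first is a Chebyshev moment-matching construction of the kind used in [WY19].

**Lemma 16.** Let $K\ge2$, $0<\delta\le1/40$ and $L=5K^2/\delta^2$. There are finitely supported probability measures $\nu_0,\nu_1$ on $[0,L]$ whose first $K$ moments agree, and such that
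$$\nu_0(x\ne0)\le2\delta,\qquad\operatorname{supp}\nu_1\subseteq[1,L],\qquad\int_{x\ne1}x\,d\nu_1\le\delta .$$

*Proof.* Let $x_1,\dots,x_K$ be the extremal points of the Chebyshev polynomial $T_{K-1}$, mapped affinely onto $[\delta^{-1},\delta^{-1}+4K^2\delta^{-2}]$. Let $l_k$ be the value at $1$ of the $k$-th Lagrange basis polynomial. Then $\sum_kl_kx_k^j=1$ for $0\le j<K$.

Under the affine map, the point $1$ corresponds to $-1-u$ with $0\le u\le\delta/(2K^2)$. The $l_k$ alternate in sign, so
$$\sum_k|l_k|=T_{K-1}(1+u)\le\cosh(K\sqrt{2u})\le\cosh\sqrt\delta\le1+\delta .$$
Since $\sum_kl_k=1$, the negative $l_k$ have total modulus at most $\delta/2$. Define
$$\mu_0=\sum_{l_k>0}\frac{l_k}{x_k}[x_k],\qquad\mu_1=[1]+\sum_{l_k<0}\frac{|l_k|}{x_k}[x_k],$$
where $[x]$ is the unit mass at $x$. Their moments of orders $1,\dots,K$ agree. The mass of $\mu_0$ is at most $2\delta$, and that of $\mu_1$ is at least one. Divide both by the mass of $\mu_1$, and place the mass missing from the first at $0$. ∎

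The second lemma is a Poissonised variant of Wang's Haar-random moment encoding [Wan26, Sec. 3]. We prove the form we need. For $M\succeq0$ and $t>0$, let
$$\mathcal S(M)=\bigoplus_{k\ge0}e^{-t\operatorname{tr}M}\frac{t^k}{k!}M^{\otimes k}.$$
This state consists of a Poisson number of copies of $M/\operatorname{tr}M$, with mean $t\operatorname{tr}M$.

**Lemma 17.** Let $\nu_0,\nu_1$ be as in Lemma 16, let $1\le m<d$, and put $t=m/(4L^2)$. Let $M_b$ have a Haar-random eigenbasis, $m$ eigenvalues equal to $1$, and $d-m$ further eigenvalues drawn independently from $\nu_b$. Then
$$\operatorname{dist}\big(\mathbb E\,\mathcal S(M_0),\mathbb E\,\mathcal S(M_1)\big)\le d\,2^{-K}.$$

*Proof.* Change the law of one eigenvalue at a time. On $\mathbb C^{m+1}$, let $\Theta(z)=\mathbb E_v\,\mathcal S(I+z|v\rangle\langle v|)$, with $v$ a random unit vector.

The state $\mathcal S(M\oplus M')$ is obtained from $\mathcal S(M)\otimes\mathcal S(M')$ by randomly interleaving the copies. So if the eigenvalue being changed is $x$, the full averaged state is the image of $\Theta(x-1)$ under a channel independent of $x$: interleave with copies of the remaining block, then apply a common Haar rotation. It therefore suffices to show that $\|F\|_1\le2^{1-K}$ for
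$$F=\int\Theta(x-1)\,d(\nu_0-\nu_1)(x).$$

The state $\Theta(0)$ is scalar on each direct summand. Summing over the number of copies gives
$$\operatorname{tr}\big[\Theta(z)\Theta(z')\Theta(0)^{-1}\big]=\mathbb E_{v,v'}\,e^{tzz'|\langle v|v'\rangle|^2}=\sum_{j\ge0}\frac{(tzz')^j}{(m+1)(m+2)\cdots(m+j)}.$$
On integrating against $\nu_0-\nu_1$ in both variables, the terms with $j\le K$ vanish. By Cauchy–Schwarz and $|x-1|\le L$,
$$\|F\|_1^2\le\operatorname{tr}\big[F^2\Theta(0)^{-1}\big]\le\sum_{j>K}(t/m)^j(2L^j)^2=\tfrac43\,4^{-K}.\qquad∎$$

*Proof of Theorem 11.* Take $K=\lceil\log_2d\rceil+4$ and $m=\lceil\delta d\rceil$. For small $c$, the hypothesis forces $\delta d\ge1$, so $m\le2\delta d$. The two ensembles of Lemma 17 are at distance at most $1/16$.

In either ensemble, the mean number of copies is at least $tm\ge\delta^6d^2/(100K^4)$. This is at least $200n$ for small $c$. By Chebyshev's inequality, at least $n$ copies are available with probability $0.98$ or more, whatever the eigenvalues are.

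Consider the test that runs the estimator on $n$ of the copies and accepts if the output has modulus at most $\varepsilon+57\sqrt\delta$. It rejects if there are too few copies.

*The first ensemble.* Let $\tau=M_0/\operatorname{tr}M_0$. Its expected rank is at most $4\delta d$. Since $A$ is traceless, averaging over the eigenbasis gives
$$\mathbb E\operatorname{tr}(\tau A\tau A)=\frac{d-\operatorname{tr}\tau^2}{d(d^2-1)}\operatorname{tr}A^2\le\frac2d .$$
By Cauchy–Schwarz, $\mathbb E\|\tau^{1/2}A\tau^{1/2}\|_1\le\sqrt{8\delta}$. This norm is therefore at most $57\sqrt\delta$ with probability at least $0.95$. By Eq. (8), the test accepts with probability at least $0.95\cdot0.98\cdot\frac23>0.62$.

*The second ensemble.* Let $\sigma=M_1/\operatorname{tr}M_1$, and let $\pi$ be the eigenprojector of $M_1$ for the eigenvalue $1$. The other eigenvalues exceed one. With probability at least $0.95$, their sum is at most $20\delta d$. In that event, $\operatorname{rank}\pi\ge(1-20\delta)d$ and $\operatorname{tr}(\sigma\pi)\ge1-20\delta$.

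If every such $\sigma$ had $|f(\sigma)|>2\varepsilon+57\sqrt\delta$, the test would accept with probability at most $0.05+1/3<0.39$. This contradicts the distance bound $1/16$. ∎

### A.3 Proofs Sec. 5

*Proof of Proposition 12.* For classical $\mathcal E$, write $J_{\mathcal E}=\sum_aP_a\otimes\beta_a$, with orthogonal projectors $P_a$ summing to $I$ and distinct states $\beta_a$. Put $\bar\sigma=\sum_aP_a\sigma P_a$. Then $\sigma\otimes I$ commutes with $J_{\mathcal E}$ exactly when $\sigma=\bar\sigma$. Both $\bar\sigma$ and
$$\mathcal E\odot^{LS}\bar\sigma=\sum_aP_a\sigma P_a\otimes\beta_a$$
can be prepared from one copy of $\sigma$.

By [BOW19], $O(d/\eta^2)$ copies of two unknown states suffice to distinguish equality from trace distance greater than $\eta$, with constant error probability. By repetition we obtain a test on $O_\varepsilon(d)$ copies of $\sigma$ that accepts with probability at least $1-\varepsilon$ if $\sigma=\bar\sigma$, and at most $\varepsilon$ if $\|\sigma-\bar\sigma\|_1>\varepsilon^2$.

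Let $a(\sigma)$ be its acceptance probability, reset to $1$ when $\sigma=\bar\sigma$. For classical $\mathcal E$ and states $\sigma$, define
$$\mathcal E\odot\sigma=a(\sigma)\,\mathcal E\odot^{LS}\sigma+(1-a(\sigma))\,\sigma\otimes\mathcal E(\sigma).$$
On all other arguments use the Jordan product. Conditions (M) and (C) hold, and classical channels are admissible.

To prepare this state, run the test. Using fresh copies, output $\mathcal E\odot^{LS}\bar\sigma$ on acceptance and $\sigma\otimes\mathcal E(\sigma)$ on rejection. If $\sigma=\bar\sigma$, the error is at most $\varepsilon$. Otherwise, by Eq. (10), it is at most $a(\sigma)\min\{1,\|\sigma-\bar\sigma\|_1^{1/2}\}\le\varepsilon$. ∎

*Proof of Lemma 14.* Let $\pi_i$ be the eigenprojectors of $\sigma$, and let $\bar{\mathcal E}=\mathcal E(\sum_i\pi_i\cdot\pi_i)$. Then $J_{\bar{\mathcal E}}=\sum_i\pi_iJ_{\mathcal E}\pi_i$. Averaging (U) over the unitaries $\sum_i\pm\pi_i$ and using (A) gives
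$$\sum_i\pi_i(\mathcal E\odot\sigma)\pi_i=\bar{\mathcal E}\odot\sigma .$$

Write $J_{\bar{\mathcal E}}=J_0+\sum_kA_k\otimes B_k$, where $J_0=I\otimes I/d_Y$, each $A_k$ is Hermitian and commutes with $\sigma$, and each $B_k$ is Hermitian and traceless. For small real $x$, the operator $J_0+xA_k\otimes B_k$ is diagonal with positive entries in a product basis that also diagonalises $\sigma\otimes I$. It therefore belongs to a classical channel, to which (C) applies.

The two affine maps $\mathcal F\mapsto\mathcal F\odot\sigma$ and $\mathcal F\mapsto J_{\mathcal F}\sigma$ agree on these channels, and $\bar{\mathcal E}$ lies in their affine hull. Hence $\bar{\mathcal E}\odot\sigma=J_{\bar{\mathcal E}}\sigma$. Compressing by $\pi$ proves the lemma. ∎
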